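# A short proof of a projection theorem for the Precedence Constrained Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouveia and Pesneau determined the projection, on the arc variables, of the linear programming relaxation of their formulation PCGDDL for the Precedence Constrained Asymmetric Traveling Salesman problem. Their proof uses Farkas' lemma, a flow decomposition and a case analysis of circuits and paths. We prove the same theorem by giving a formula for the precedence variables in terms of the arc variables. Its verification needs only an elementary inequality on the union of two sets, which we also prove.

**Keywords** Asymmetric Traveling Salesman Problem, Precedence Constraints, Extended Formulation, Projection.

## 1 Introduction

Let $G=(V,A)$ be a directed graph without loops, with node set $V=\{1,\dots,n\}$ and with costs on the arcs. The *Asymmetric Traveling Salesman (ATS) problem* asks for a cheapest Hamiltonian circuit of $G$. In its precedence constrained version (PCATS problem), the tour starts at node 1 and must respect a strict partial order $B$ on the other nodes. We write $i\prec j$ when $(i,j)\in B$, that is, when the tour has to reach $i$ earlier than $j$.

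Balas et al. [2] studied the PCATS polytope in the space of the arc variables. Gouveia and Pires [4], [5] obtained extended formulations of the ATS problem by disaggregating the Miller-Tucker-Zemlin (MTZ) constraints [7], using variables that record the order of each pair of nodes. Gouveia and Pesneau [3] adapted one of these models to the PCATS problem, under the name PCGDDL, and described the projection of its linear programming relaxation [3, Theorem 1]. As reported in [3], the case $B=\emptyset$ had been conjectured in [5] and settled by Pires [9] and by Myung [8]. (We know these last two works only through [3] and the abstract of [8].)

The only earlier proof for general $B$ that we know is the one in [3]. It applies Farkas' lemma, reads the multipliers as network flows and decomposes these flows. It then bounds the contributions of four kinds of circuits and four kinds of paths, with the help of a triangle inequality quoted from [9].

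Our proof constructs the extra variables directly. This strategy was used by Velednitsky [10] to show that the subtour relaxation of the ATS problem is contained in the MTZ relaxation, and Angulo and Morán [1, Lemma 9] turned it into a general projection lemma. In both works, the extra variables are shortest path lengths in a graph without negative circuits. Applied to PCGDDL, that method gives a condition for every circuit of an auxiliary graph, and these conditions still have to be derived from the inequalities of the theorem. We need no auxiliary graph, paths or circuits. Each precedence variable is set to the best lower bound obtainable from a single subset constraint, and these values are shown to be feasible already. The formula is modeled on McShane's extension of Lipschitz functions [6], and its verification uses the classical uncrossing of subtour inequalities.

Section 2 recalls the two formulations. Section 3 proves the easy inclusion and states the theorem together with the formula. Section 4 concludes, and the appendix completes the proof by verifying the formula. No result from the literature is used in the proof.

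We use the following notation. Let $N=V\setminus\{1\}$. For $S\subseteq V$, let $E(S)$ be the set of arcs with both ends in $S$, and let $x(E(S))$ be the sum of $x_{ij}$ over these arcs. We set $x_{ij}=0$ if $(i,j)\notin A$. A quadruple $(i,j,k,S)$ is *admissible* if
$$k\in N\quad\text{and}\quad i,j\in S\subseteq N\setminus\{k\},$$
where $i=j$ is allowed. As in [3], $F(P_L)$ is the feasible set of the linear programming relaxation of a formulation $P$.

## 2 Formulation

The variable $x_{ij}$ indicates that the tour uses arc $(i,j)$. Both relaxations contain the assignment constraints

$$\sum_{i\in V}x_{ij}=1\qquad\text{for all } j\in V, \tag{1}$$
$$\sum_{j\in V}x_{ij}=1\qquad\text{for all } i\in V, \tag{2}$$
$$0\le x_{ij}\le 1\qquad\text{for all }(i,j)\in A. \tag{3}$$

From now on, $x$ is always assumed to satisfy (1)-(3).

For distinct $j,k\in N$, the variable $v_k^j$ indicates that $k$ comes before $j$. The set $F(\mathrm{PCGDDL}_L)$ consists of the pairs $(x,v)$ such that

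$$x_{kj}\le v_k^j\le 1-x_{jk}\qquad\text{for all distinct } j,k\in N, \tag{4}$$
$$v_k^j=1,\quad v_j^k=0\qquad\text{for all } k\prec j, \tag{5}$$
$$v_k^i+x(E(S))\le v_k^j+|S|-1\qquad\text{for all admissible }(i,j,k,S). \tag{6}$$

These are constraints (9)-(13) of [3].

The set $F(\mathrm{SPCB}_L)$ consists of the vectors $x$ such that

$$x(E(S))\le |S|-1\qquad\text{for all }\emptyset\ne S\subseteq N, \tag{7}$$
$$x(E(S))\le |S|-2\qquad\text{for all admissible }(i,j,k,S)\text{ with } k\prec i,\ j\prec k, \tag{8}$$
$$x(E(S))+x_{jk}\le |S|-1\qquad\text{for all admissible }(i,j,k,S)\text{ with } k\prec i, \tag{9}$$
$$x(E(S))+x_{ki}\le |S|-1\qquad\text{for all admissible }(i,j,k,S)\text{ with } j\prec k, \tag{10}$$
$$x_{jk}=0\qquad\text{for all } k\prec j. \tag{11}$$

These are constraints (7), (16)-(18) and (14) of [3].

Note that allowing $S=N$ in (7), or $i=j$ in an admissible quadruple, changes neither feasible set. Indeed, (1) and (2) give $x(E(N))=n-2$, so (7) always holds for $S=N$. For $i=j$, inequality (6) is trivial if $|S|=1$. Otherwise it is the average of the inequalities (6) for two distinct nodes of $S$ taken in both orders. Finally, $i=j$ cannot occur in (8), and for $i=j$ inequalities (9) and (10) follow from (7) and (11).

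## 3 Projecting the formulation

We first write the constraints in a form that treats arcs and precedence relations alike. This form then suggests the values of the variables $v$.

### 3.1 Projected inequalities

For $S\subseteq N$ and distinct $i,j\in N$, let
$$s(S)=|S|-1-x(E(S)),\qquad\qquad y_{ij}=\begin{cases}1&\text{if } i\prec j,\\ x_{ij}&\text{otherwise.}\end{cases}$$
Thus (7) reads $s(S)\ge 0$. As $0\le x_{ij}\le y_{ij}\le 1$, constraints (4) and (5) together are equivalent to
$$y_{kj}\le v_k^j\le 1-y_{jk}\qquad\text{for all distinct } j,k\in N, \tag{12}$$
while (6) reads
$$v_k^i-s(S)\le v_k^j\qquad\text{for all admissible }(i,j,k,S). \tag{13}$$

Inserting in (13) the lower bound on $v_k^i$ and the upper bound on $v_k^j$ given by (12), we obtain
$$y_{ki}-s(S)\le 1-y_{jk}\qquad\text{for all admissible }(i,j,k,S). \tag{14}$$

The following table spells out this inequality.

| | $j\prec k$ | $j\not\prec k$ |
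|---|---|---|
| $k\prec i$ | $1\le s(S)$, which is (8) | $x_{jk}\le s(S)$, which is (9) |
| $k\not\prec i$ | $x_{ki}\le s(S)$, which is (10) | $x_{ki}+x_{jk}-1\le s(S)$ |

The last entry follows from (7), since $0\le s(S\cup\{k\})\le s(S)+1-x_{ki}-x_{jk}$. Hence *every point of $F(\mathrm{SPCB}_L)$ satisfies (14).*

Now let $(x,v)\in F(\mathrm{PCGDDL}_L)$. Then (14) holds, and it implies (8)-(10) because $y\ge x$. Inequality (9) with $S=\{j\}$ gives (11). For $\emptyset\ne S\subsetneq N$, inequality (13) with $i=j\in S$ and any $k\in N\setminus S$ gives (7), and the case $S=N$ was settled in Section 2. Hence *the projection of $F(\mathrm{PCGDDL}_L)$ is contained in $F(\mathrm{SPCB}_L)$.* This half of the argument is essentially that of [3].

### 3.2 Recovering the precedence variables

By (12) and (13), any feasible $(x,v)$ satisfies $v_k^j\ge v_k^h-s(T)\ge y_{kh}-s(T)$ whenever $h,j\in T\subseteq N\setminus\{k\}$. We take the largest of these lower bounds, over all choices of $h$ and $T$:
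$$\bar v_k^j=\max\bigl\{\,y_{kh}-s(T)\ :\ h,j\in T\subseteq N\setminus\{k\}\,\bigr\}\qquad\text{for all distinct } j,k\in N. \tag{15}$$

The appendix shows that these values are feasible for every $x\in F(\mathrm{SPCB}_L)$. This gives the following result, whose first assertion is Theorem 1 of [3].

**Theorem 1** *A vector $x$ belongs to $F(\mathrm{SPCB}_L)$ if and only if $(x,v)\in F(\mathrm{PCGDDL}_L)$ for some $v$. In that case, one can take the vector $\bar v$ given by (15).*

By the way it was obtained, $\bar v$ is then the componentwise smallest feasible choice of $v$.

## 4 Conclusion

The projection theorem of Gouveia and Pesneau follows from formula (15), without duality or flow decomposition. The proof also explains the role of each projected inequality: (14) keeps $\bar v$ below its upper bounds, and the clique inequalities (7) make it satisfy (6).

The formula treats each index $k$ separately. It therefore does not cover the stronger models of [3] that contain the equations $v_k^j+v_j^k=1$, whose projection was left open there.

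## 5 Appendix (Proof of Theorem 1)

We start with a standard uncrossing inequality. It takes the place of the triangle inequality that [3] quotes from [9].

**Lemma 1** *If $x\ge 0$ satisfies (7) and the sets $S,T\subseteq N$ intersect, then $s(S\cup T)\le s(S)+s(T)$.*

*Proof.* We have $E(S)\cup E(T)\subseteq E(S\cup T)$ and $E(S)\cap E(T)=E(S\cap T)$, so
$$x(E(S))+x(E(T))\le x(E(S\cup T))+x(E(S\cap T)).$$
Since $|S|+|T|=|S\cup T|+|S\cap T|$, this gives $s(S\cup T)+s(S\cap T)\le s(S)+s(T)$. By (7), $s(S\cap T)\ge0$. $\square$

The "if" part of Theorem 1 was proved in Section 3.1. For the converse, let $x\in F(\mathrm{SPCB}_L)$, so that (7) and (14) hold. We check that $\bar v$ satisfies (12) and (13).

The choice $h=j$, $T=\{j\}$ in (15) gives $\bar v_k^j\ge y_{kj}$. By (14), every term of the maximum in (15) is at most $1-y_{jk}$. This proves (12).

Next, let $(i,j,k,S)$ be admissible, and write $\bar v_k^i=y_{kh}-s(T)$ with $h,i\in T\subseteq N\setminus\{k\}$. The sets $S$ and $T$ share the node $i$, and their union contains $h$ and $j$ but not $k$. By (15) and Lemma 1,
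$$\bar v_k^j\ \ge\ y_{kh}-s(S\cup T)\ \ge\ y_{kh}-s(T)-s(S)\ =\ \bar v_k^i-s(S).$$
This proves (13), and so $(x,\bar v)\in F(\mathrm{PCGDDL}_L)$. $\square$
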